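# Limits of fast estimation for multivariate spatiotemporal Hawkes processes and network reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much data a polynomial-time method needs to reconstruct a spatiotemporal Hawkes network whose edges share an unknown step-function triggering density. We assume a periodic spatial boundary, a common known mean rate and explicit polynomial growth conditions. Our main tool is unconditional. A uniformly subcritical Hawkes network with bounded intensity jumps, feedback loops included, can be simulated in polynomial time from one noisy Gaussian observation of its kernels. We apply this to networks of at most logarithmic degree with at least $k$ weak edges of strength about $\kappa$, whose density effectively occupies at most $k$ of $L$ grid cells. Up to logarithmic factors, and for $k$ not too large relative to the network and the data, an observed volume of $k/(L\kappa^2)$ triggering windows is necessary and sufficient for reconstruction. Under the planted clique hypothesis, the threshold for polynomial-time methods is $\min(1,k^2/L)/\kappa^2$. For $k\ge\sqrt L$ it is attained by an integrated covariance, which ignores the shape of the density.

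**Keywords** Point processes · Cumulants · Computational lower bounds · Planted clique · Network reconstruction

## 1 Introduction

Multivariate spatiotemporal Hawkes (ST-Hawkes) processes are used to infer who influences whom from the times and places of events. A *triggering matrix* $K$ describes the network. A *triggering density* $g$, often shared by all edges, describes the delay and displacement of a triggered event. The log-likelihood is concave in either of these when the other is fixed, but it is not jointly concave.

Yuan et al. (2021) avoid the joint problem. They first estimate $K$ from integrated cumulants, following Achab et al. (2017), and then estimate $g$ as a step function with $K$ held fixed. The first step discards the shape of $g$. If $g$ occupies a small part of the integration window, most of the counted pairs of events are accidental. One might therefore hope for a fast method that learns $K$ and $g$ together and needs much less data.

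Existing theory does not decide this question. Covariance screening was analyzed by Chen et al. (2017), and Mossel and Sridhar (2026) recover nonstationary networks from polylogarithmic observation times. Linkerhägner et al. (2026) show that logarithmic time is necessary and sufficient for sparse networks with a known exponential kernel and fixed interaction strength. Their lower bound does not concern running time. Computational lower bounds are well developed for independent observations, notably for sparse principal components (Berthet and Rigollet 2013) and Gaussian submatrices (Ma and Wu 2015; Cai et al. 2017; Brennan et al. 2018). Lou et al. (2025) develop general reductions from Gaussian observations. Hawkes data pose a further difficulty, because the unknown parameters generate the history on which they later act.

We make three contributions. First, we simulate an entire Hawkes trajectory from a Gaussian observation of its kernels (Theorem 1). This transfers Gaussian lower bounds, statistical or computational, to Hawkes networks of any topology that satisfy Assumption 1 below. Second, we bound the accuracy of network reconstruction, in terms of the area under the ROC curve (AUC), and of density estimation (Theorem 2). Third, we give estimators that reach the resulting thresholds (Theorem 3).

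To summarize, let there be $U$ nodes, and let $n$ be the observed volume divided by the volume of the triggering window. Let the edges have strength about $\kappa$, and let $g$ effectively occupy at most $k$ of $L$ cells. Up to logarithmic factors, the worst-case thresholds for $n$ are as follows.

| Methods | Threshold | Attained by |
|---|---|---|
| Unrestricted | $k/(L\kappa^2)$ | joint search |
| Polynomial time, $k\le\sqrt L$ | $k^2/(L\kappa^2)$ | cellwise covariances |
| Polynomial time, $k\ge\sqrt L$ | $1/\kappa^2$ | integrated covariance |

The table concerns sparse, weakly coupled networks with at least $k$ edges, a periodic boundary and equal known mean rates, under Assumptions 1 and 2. Its lower bounds require $k^2\log U$ to be at most a small constant times $U\min(U,n,an)$, where $a$ is the mean count per node and cell. The last two also require the planted clique hypothesis. In the last row, no fast method gains more than logarithmic factors from the shape of $g$, although an exhaustive search gains a factor $L/k$.

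Section 2 describes the model. Section 3 contains the simulation and the bounds, Sect. 4 gives examples, and Sect. 5 discusses limitations. Concentration estimates are proved in two appendices.

## 2 Multivariate ST-Hawkes processes and planted cliques

Let $B$ be a rectangle with periodic boundary, and write $z$ for a point of $B\times\mathbb R$. The *window* $W$ is the product of a centered disc that fits in $B$ and the time interval $(0,H]$. It is divided into cells $W_1,\dots,W_L$ of equal volume $\Delta$, each an annulus times an interval. Node $v$ has conditional intensity

$$\lambda_v(z)=\mu_v+\frac1\Delta\sum_{u,m}\theta_{uvm}N_u(z-W_m),\qquad \theta_{uvm}\ge0. \tag{1}$$

Put $K_{uv}=\sum_m\theta_{uvm}$. We take $\mu_v=\Lambda(1-\sum_uK_{uv})$, so that every node has the same known mean rate $\Lambda$. The stationary process is observed on $B\times[-H,T]$. Write

$$\mathcal D=B\times[0,T],\quad V=|\mathcal D|,\quad n=\frac V{|W|},\quad a=\Lambda\Delta,\quad \sigma^2=\frac1{nL}.$$

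Each node thus has $\Lambda V=anL$ expected events in $\mathcal D$. All parameters may vary as $U\to\infty$.

**Assumption 1** The row and column sums of $K$ are at most a fixed $\rho<1$, all $\theta_{uvm}\le2a$, and $T\ge H$. The numbers $L,n,a,1/a$ are bounded by a fixed power of $U$.

The condition $\theta_{uvm}\le 2a$ says that one event raises an intensity by at most $2\Lambda$.

Let $\ell=\lceil\log^2U\rceil$. A quantity is *negligible* if it decays faster than every power of $U$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $x\lesssim y$ if $x\le y\log^CU$ for large $U$, where $C$ denotes a sufficiently large absolute constant. All bounds are uniform in $\theta$. Vector norms are written $|\cdot|_r$.

A shared density corresponds to $\theta_{uvm}=K_{uv}p_m$, where $p$ is a probability vector and $g=\sum_mp_m1_{W_m}/\Delta$. The class $\mathcal N(\kappa,k)$ consists of the pairs $(K,p)$ such that:

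- $K$ has at least $k$ nonzero entries, all in $[\kappa,2\kappa]$, with at most $\log U$ in each row and column;
- $|p|_2^2\ge1/k$, as holds whenever $g$ is supported on $k$ cells.

**Assumption 2** For a fixed $c>0$,

$$U^c\le k\le L,\qquad \kappa\le\min(a,U^{-c}),\qquad n\min(1,a)\ge U^c,\qquad nL\kappa^2\ge1.$$

The two thresholds are

$$n_{\rm stat}=\frac{k}{L\kappa^2},\qquad n_{\rm comp}=\frac{\min(1,k^2/L)}{\kappa^2}.$$

**Planted clique hypothesis** Along any sequence with $M\to\infty$ and $j=o(\sqrt M)$, no randomized polynomial-time test distinguishes, with vanishing error probabilities, the random graph $G(M,1/2)$ from the same graph with a clique planted on $j$ random vertices.

As in Brennan et al. (2018), algorithms may use real arithmetic and sample uniform and Gaussian variables at unit cost. The known features of the model are taken to be computable from $U$ in polynomial time.

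## 3 Proposed reduction and resulting bounds

We generate a Hawkes process by thinning (Ogata 1981) without knowing its parameters. Each acceptance probability is affine in $\theta$, so an unbiased noisy measurement suffices to toss the required coin. We must produce independent measurement errors from a single Gaussian vector, and then bound the total information that a trajectory uses.

### 3.1 Adaptive measurements from one Gaussian vector

The following procedure is a vector version of the online simulation of Smith and Thakurta (2022). Given $X\sim N(\theta,\tau^2I)$, set $J=\tau^{-2}I$ and $\xi=JX$. A query vector $q$ is *admissible* if $q^{\mathsf T}J^{-1}q<1$. Answer it, using a fresh standard normal $\zeta$, by

$$y=q^{\mathsf T}J^{-1}\xi+(1-q^{\mathsf T}J^{-1}q)^{1/2}\zeta. \tag{2}$$

Then replace $\xi$ by $\xi-qy$ and $J$ by $J-qq^{\mathsf T}$.

**Lemma 1** *Let each query depend on earlier answers and on independent randomness. Conditionally on that information, the answer to an admissible query has law $N(q^{\mathsf T}\theta,1)$. Queries remain admissible as long as $\|\sum qq^{\mathsf T}\|<\tau^{-2}$, where the sum includes the current query.*

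*Proof* Suppose inductively that $\xi$ has conditional law $N(J\theta,J)$. Then $(\xi,y)$ is conditionally Gaussian, with $\mathbb Ey=q^{\mathsf T}\theta$, $\operatorname{Var}y=1$ and $\operatorname{Cov}(\xi,y)=q$. Hence $\xi-qy$ is independent of $y$, with mean $(J-qq^{\mathsf T})\theta$ and covariance $J-qq^{\mathsf T}$. This completes the induction. Admissibility is equivalent to $J-qq^{\mathsf T}\succ0$. □

### 3.2 Simulation of ST-Hawkes processes

We first replace the infinite past by a finite one. Let $t_0=-(\ell+2)H$ and $\mathcal D_0=B\times[t_0,T]$, so that $|\mathcal D_0|\lesssim V$. Let $\tilde N_u=N_u-\Lambda\,dz$ on $\mathcal D_0$, and zero elsewhere. The *started process* on $\mathcal D_0$ has intensity

$$\lambda_v=\Lambda(1+w_v),\qquad w_v=\frac1a\sum_{u,m}\theta_{uvm}\phi_{um},\qquad \phi_{um}(z)=\tilde N_u(z-W_m). \tag{3}$$

This is a Hawkes process whose background rate lies in $[(1-\rho)\Lambda,\Lambda]$ and equals $\mu_v$ after time $t_0+H$. In particular $w_v\ge-\rho$. Taking expectations in (3) gives $\sup|\mathbb Ew_v|\le\rho\sup|\mathbb Ew_v|$, so the mean intensity is exactly $\Lambda$.

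For a set $P$ of nodes, write $\phi_P=(\phi_{um})_{u\in P,m\le L}$. The next lemma is proved in Appendix 1.

**Lemma 2** *Under Assumption 1, fix sets $P_1,\dots,P_U$ of at most $b$ nodes each, where $1\le b\le U$. The started process has the following properties.*

*(i) It can be coupled with the stationary process so that they agree on $B\times[-H,T]$ w.o.p.*

*(ii) Put $A=\log^CU$. Call $z$ regular if, for all $u,v,m$,*

$$w_v(z)\le A-2,\qquad |\phi_{um}(z)|\le A(1+\sqrt a),\qquad |\phi_{P_v}(z)|_2^2\le A(1+bLa).$$

*Each fixed $z\in\mathcal D_0$ is regular w.o.p., uniformly in $z$. Moreover, w.o.p. all events occur at regular points.*

*(iii) For each $v$, w.o.p. $\big\|\int_{\mathcal D_0}\phi_{P_v}\phi_{P_v}^{\mathsf T}\,dz\big\|\lesssim a(V+b|W|)+\Delta$.*

*(iv) Let $\Lambda V\ge1$. Let $\psi$ be a deterministic function with $|\psi|\le\psi_\infty$ and $\sup_z\|\psi(z,\cdot)\|_{L^2}\le\psi_2$. For any nodes $u,u'$, the integral $Q=\iint\psi\,d\tilde N_u\,d\tilde N_{u'}$ satisfies, w.o.p.,*

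$$|Q-\mathbb EQ|\lesssim\sqrt{\Lambda V}\,(\sqrt\Lambda\,\psi_2+\psi_\infty).$$

Now suppose that $P_v$ is a known set containing the parents of $v$, so that $\theta_{uvm}=0$ for $u\notin P_v$. One may always take all the nodes. The input consists of independent variables

$$X_{uvm}\sim N(\theta_{uvm},\tau^2),\qquad u\in P_v. \tag{4}$$

The simulation has three steps.

1. For every node, draw *candidates* from a Poisson process of rate $A\Lambda$ on $\mathcal D_0$. Stop if their total number exceeds twice its mean plus $\ell$.
2. Visit the candidates in time order. At a candidate $z$ of node $v$, compute $\phi_{P_v}(z)$ from the points accepted so far. Submit the query $q=(\log U)\phi_{P_v}(z)/a$, placed in the coordinates with target $v$, to the procedure (2). Stop if it is inadmissible.
3. Accept the candidate with probability $(1+y/\log U)/A$, clipped to $[0,1]$.

The output is the set of accepted points in $B\times[-H,T]$.

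**Theorem 1** *Suppose that Assumption 1 holds, that the parents of each $v$ lie in a known set $P_v$ of size at most $b$, and that*

$$\tau^{-2}\ge(\log^CU)\,\big\{(n+b)L+bL/a+a^{-2}\big\}. \tag{5}$$

*Given (4), the simulation runs in polynomial time. Its output is within negligible total variation distance of the stationary process (1) on $B\times[-H,T]$.*

*Proof* The running time is clear. Construct the started process by Poisson embedding (Brémaud and Massoulié 1996). For each $v$, take a unit-rate Poisson process on $\mathcal D_0\times[0,\infty)$, and retain the points whose last coordinate is at most $\lambda_v$. Use the points whose last coordinate is at most $A\Lambda$ as candidates. Regularity is predictable, so by Lemma 2(ii) the expected number of irregular candidates is negligible.

We next bound the queries that this trajectory would make. Fix $v$, and define

$$\Gamma(z)=\frac{\phi_{P_v}(z)\phi_{P_v}(z)^{\mathsf T}}{A(1+bLa)}\,1\{z\text{ regular}\},\qquad G_t=\sum_{z_j}\Gamma(z_j)-2A\Lambda\int_{B\times[t_0,t]}\Gamma(z)\,dz.$$

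The sum is over the candidates of $v$ up to time $t$. Since $0\preceq\Gamma\preceq I$, the Golden–Thompson inequality gives

$$\operatorname{tr}e^{G+\Gamma}-\operatorname{tr}e^G\le\operatorname{tr}\big(e^G(e^\Gamma-I)\big)\le2\operatorname{tr}(e^G\Gamma).$$

Between candidates, $\operatorname{tr}e^{G_t}$ has derivative $-2A\Lambda\int_B\operatorname{tr}(e^{G_t}\Gamma)$. It is therefore a nonnegative supermartingale, with initial value at most $bL$. By Markov's inequality, $G_T\preceq\ell I$ w.o.p. Lemma 2(iii) now shows that, w.o.p., the queries for $v$ satisfy

$$\Big\|\sum qq^{\mathsf T}\Big\|\lesssim a^{-2}\big\{\Lambda a(V+b|W|)+a+1+bLa\big\}\lesssim(n+b)L+bL/a+a^{-2}.$$

Different targets use disjoint coordinates. By (5), all queries are admissible w.o.p.

Consider the *capped process*, which accepts each candidate with probability $\min\{1,(1+w_v)/A\}$, computed from its own accepted points. Under the embedding, it equals the started process whenever all events of the latter are regular. Thus, w.o.p., the two processes agree, all candidates are regular, and neither stopping rule applies.

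Finally, couple the simulation with the capped process, using the same candidates. Suppose their decisions have agreed so far, the next candidate is regular, and its query is admissible. By Lemma 1, $y/\log U$ has conditional law $N(w_v,\log^{-2}U)$. Since $-\rho\le w_v\le A-2$, clipping changes the mean acceptance probability $(1+w_v)/A$ by only $e^{-\Omega(\log^2U)}$. The next decisions can therefore be made to agree w.o.p. There are polynomially many decisions, and Lemma 2(i) completes the proof. □

Any Hawkes estimator can thus be run on the Gaussian data (4), with polynomial overhead and a negligible change in any bounded risk. When $a\ge1$ and $n\ge b$, one may take $\tau=\sigma$ up to logarithmic factors. Theorem 1 does not require a shared density, sparsity or weak coupling.

### 3.3 Computational complexity of network reconstruction

We now describe the hard instances. Let $\mathcal F$ be the edge set of a known $b$-regular graph on the nodes, with

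$$b\le n\min(1,a),\qquad |\mathcal F|=bU/2\ge k^2\log U. \tag{6}$$

Choose a set $E$ of $k$ edges uniformly from $\mathcal F$, and let $K$ be $\kappa$ times its symmetric adjacency matrix. Give each cell $s=\lceil k^2\log U/L\rceil$ *slots*. Independently of $E$, choose a set $S$ of $k$ slots uniformly, and let $p_m$ be the fraction of $S$ that belongs to cell $m$. Then

$$|p|_2^2\ge1/k,\qquad \mathbb E|p|_2^2\le1/k+1/L\le2/k. \tag{7}$$

A given node has degree at least $j$ with probability at most $(2k/U)^j/j!$, and $k\le U$. Hence $(K,p)\in\mathcal N(\kappa,k)$ w.o.p. On the remaining event the data may be defined arbitrarily.

The AUC of a ranking of $\mathcal F$ is the fraction of pairs in $E\times(\mathcal F\setminus E)$ whose first member is ranked higher. Ties are broken at random. Estimators may know $\mathcal F$, $\kappa$ and $k$.

**Theorem 2** *Suppose that Assumptions 1 and 2 and (6) hold, and draw $(K,p)$ as above. The following bounds hold for all large $U$.*

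*(a) Every ranking computed from the data satisfies*

$$\mathbb E\,\mathrm{AUC}\le\tfrac12+(\log^CU)\sqrt{n/n_{\rm stat}}.$$

*(b) Under the planted clique hypothesis, every ranking and every step density $\hat g$ on the cells that are computed in randomized polynomial time satisfy*

$$\mathbb E\,\mathrm{AUC}\le\tfrac12+(\log^CU)\sqrt{n/n_{\rm comp}},$$

$$\mathbb E\|\hat g-g\|_{L^1}\ge2-\frac{4k}L-(\log^CU)\sqrt{n/n_{\rm comp}}.$$

*Proof* Let $P_v$ be the set of neighbors of $v$ in $\mathcal F$. By Assumption 2 and (6), the expression in braces in (5) is at most $4nL$. By Theorem 1, it suffices to treat the Gaussian data (4) with $\tau^{-2}\lesssim nL$. Negligible errors can be absorbed, because $n/n_{\rm stat}\ge n/n_{\rm comp}\ge1/L$.

For scores in $[0,1]$ attached to $\mathcal F$, define their *gap* as the mean over $E$ minus the mean over $\mathcal F\setminus E$. For scores attached to the slots, define it in the same way using $S$. Let $\alpha_e$ be the rank of $e$ divided by $|\mathcal F|$. The rank-sum formula shows that these scores have gap $\mathrm{AUC}-1/2$.

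(a) Choose $e\in E$ and $f\notin E$ uniformly, and let $E'$ be $E$ with $e$ replaced by $f$. The triples $(E,e,f)$ and $(E',f,e)$ have the same law. Hence the expected gap $\mathbb E(\alpha_e-\alpha_f)$ is at most the mean total variation distance between the data under $E$ and under $E'$. The two Gaussian means differ by $2\kappa|p|_2$ in norm, so this distance is at most $\kappa|p|_2/\tau$. Now apply (7).

(b) Given $\hat g$ with cell masses $\hat p_m$, give each slot of cell $m$ the score $\min(k\hat p_m,1)$. Since $kp_m$ is an integer, the mean over $S$ is at least

$$\sum_m\min(\hat p_m,p_m)=1-\tfrac12\|\hat g-g\|_{L^1}.$$

The scores total at most $sk$, so their mean outside $S$ is at most $2k/L$. It therefore suffices to show that polynomial-time scores, for edges or for slots, have expected gap below

$$\delta=(\log^{C}U)\sqrt{n/n_{\rm comp}}.$$

Suppose that this fails for infinitely many $U$. Then $\delta\le1$ for these $U$. Put $M=\lceil k^2\log U\rceil$ and $R=\lceil\ell/\delta^2\rceil$. We shall find a planted clique of size $2k=o(\sqrt M)$ in a graph on $2M$ vertices. We use the rejection and cloning devices of Brennan et al. (2018) and a summation like that of Ma and Wu (2015).

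*Step 1: a binary matrix.* Bisect the vertices at random. The clique is split evenly with probability at least $1/(2k+1)$, since this is the most likely split. In that case, the matrix of edges across the bisection has a $k\times k$ block of ones and independent fair bits elsewhere. Pad it with fair bits to size $|\mathcal F|\times Ls$.

*Step 2: Gaussian copies.* Let $\eta=1/\log U$, and let $\varphi_t$ be the $N(t,1)$ density. Replace each 1 by a draw from $\varphi_\eta$, and each 0 by a draw from the density proportional to $(2\varphi_0-\varphi_\eta)_+$. The latter is sampled by rejection from $\varphi_0$, with acceptance rate at least $1/2$. The negative part of $2\varphi_0-\varphi_\eta$ lies beyond $(\log2)/\eta$ and has negligible mass. Up to negligible total variation, the entries are now independent unit-variance normals, with mean $\eta$ on the block and zero elsewhere.

Replace each entry $x$ by the $2R$ variables $x+\sqrt{2R}(\zeta_i-\bar\zeta)$, where $\bar\zeta$ is the average of $2R$ fresh standard normals $\zeta_i$. These variables are uncorrelated. Given the block, we obtain $2R$ independent matrices with the same means and with variance $2R$.

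*Step 3: random instances.* Use two matrices in each of $R$ rounds. In each round, draw a fresh uniform bijection from the rows to $\mathcal F$ and another from the columns to the slots. The block becomes a set $E\times S$ with the prescribed law. Sum the columns within each cell, multiply by $\kappa/(k\eta)$, and use one matrix for each orientation of the edges. The resulting entries are independent normals with means $K_{uv}p_m$ and variance $2Rs\kappa^2/(k\eta)^2$. Since $s\lesssim\max(1,k^2/L)$,

$$\frac{2Rs\kappa^2}{k^2\eta^2\tau^2}\lesssim R\,n\kappa^2\max(L/k^2,1)\lesssim\frac{n}{\delta^2n_{\rm comp}}.$$

If the constant in $\delta$ is large enough, the variance is at most $\tau^2$. Add noise to obtain (4), and compute the scores.

*Step 4: averaging.* Suppose that the scores are for edges. The argument for slots is the same, with columns in place of rows. Given $(E,S)$, the Gaussian data are independent of the bijections. Hence all rows of the block have one expected score, all other rows have another, and the difference is at least $\delta$. Given the block, the rounds are independent. By Hoeffding's inequality, an average over the rounds errs by $\delta/2$ or more with probability at most $2e^{-\ell/2}$. Thus the $k$ largest averages identify the rows of the block w.o.p.

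We now have $k$ clique vertices. Since $k\ge U^c$, their common neighbors are w.o.p. exactly the rest of the clique. Repeating the procedure for $\ell(2k+1)$ bisections finds a $2k$-clique w.o.p., in polynomial time. The test need not be told $U$, since it can try all $U\le M^{1/c}$ and verify its output. The graph $G(2M,1/2)$ has no such clique with probability tending to one. This contradicts the hypothesis. □

Exact reconstruction with probability tending to one would force $\mathbb E\,\mathrm{AUC}\to1$. Theorem 2 therefore gives the lower bounds stated in Sect. 1.

### 3.4 Recovery guarantee

All our estimators use the cellwise covariances

$$Y_{uvm}=\frac1{\Lambda V}\int_{\mathcal D}\{N_u(z-W_m)-a\}\{N_v(dz)-\Lambda\,dz\},\qquad Y_{uv}=(Y_{uvm})_{m\le L}. \tag{8}$$

The sum $\Lambda\sum_mY_{uvm}$ is a version of the second cumulant estimate of Yuan et al. (2021, Eq. 20), with a one-sided window and centering at the known rate. We consider three rules.

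- *Integrated covariance.* Declare $(u,v)$ an edge if $\sum_mY_{uvm}>\kappa/2$.
- *Cellwise covariances.* Score $(u,v)$ by $\max_mY_{uvm}$. Keep the pairs whose score exceeds a quarter of the largest score.
- *Joint search.* Compute (8) separately on the two halves of $[0,T]$, obtaining $Y'$ and $Y''$. Maximize $\sum_{(u,v)\in E'}\langle h,Y'_{uv}\rangle$ over $k$-sparse unit vectors $h$ and sets $E'$ of $k$ ordered pairs with at most $\log U$ per target. Score $(u,v)$ by $\langle\hat h,Y''_{uv}\rangle$, where $\hat h$ is the maximizer. Again keep the pairs above a quarter of the largest score.

The first two rules run in polynomial time. The three rules adapt the summing, thresholding and search procedures for Gaussian submatrices (Kolar et al. 2011). The required expansion is proved in Appendix 2.

**Lemma 3** *Under Assumptions 1 and 2, let $(K,p)\in\mathcal N(\kappa,k)$. For the started process,*

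$$Y_{uv}=K_{uv}p+D_{uv}+D'_{uv}+Z_{uv}.$$

*On an event $\mathcal G$ of overwhelming probability, for all $u,v$ and $r\in\{1,2,\infty\}$,*

$$|D_{uv}|_r\lesssim\kappa^2|p|_r,\qquad |D'_{uv}|_\infty\lesssim\frac{\kappa|p|_2}{U^{c/2}\sqrt L},\qquad\Big|\sum_mD'_{uvm}\Big|\lesssim\frac\kappa{U^{c/2}}. \tag{9}$$

*Fix $h\in\mathbb R^L$, $x\ge1$, and a set $E'$ of $j$ pairs with at most $\log U$ per target. On $\mathcal G$, outside a set of probability at most $2e^{-x}$,*

$$\Big|\sum_{E'}\langle h,Z_{uv}\rangle\Big|\lesssim\sigma|h|_2\sqrt{jx}+x|h|_1\sigma^2/\kappa. \tag{10}$$

*The same holds for $Y'$ and $Y''$. For $Y''$, the vector $h$ may depend on the first half of the data.*

**Theorem 3** *Under Assumptions 1 and 2, uniformly over $\mathcal N(\kappa,k)$, the support of $K$ is recovered exactly w.o.p.*

*(a) by the integrated covariance, if $n\ge(\log^CU)/\kappa^2$;*

*(b) by the cellwise covariances, if $n\ge(\log^CU)\,k^2/(L\kappa^2)$;*

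*(c) by the joint search, if $n\ge(\log^CU)\,n_{\rm stat}$.*

*In case (c), suppose also that $p$ is $k$-sparse and $|p|_2^2\le(\log U)/k$. Then $g$ can be estimated with $L^1$ error $o(1)$ w.o.p.*

*Proof* By Lemma 2(i), we may work with the started process. By (9), $|D_{uv}+D'_{uv}|_r=o(\kappa|p|_r)$ for $r=2,\infty$, and the coordinates of $D_{uv}+D'_{uv}$ sum to $o(\kappa)$.

(a) Apply (10) with $h=(1,\dots,1)$, $j=1$ and $x=\ell$. The noise is $\lesssim n^{-1/2}+(n\kappa)^{-1}$. Thus $\sum_mY_{uvm}=K_{uv}+o(\kappa)$ for all pairs.

(b) Apply (10) to the coordinate vectors, with $j=1$ and $x=\ell$. The noise is $o(\kappa/k)$, and $|p|_\infty\ge|p|_2^2\ge1/k$. Every score therefore equals $(K_{uv}+o(\kappa))|p|_\infty$.

(c) On each set of $k$ coordinates, take a $1/2$-net of the unit sphere with at most $5^k$ points. There are at most $(5LU^2)^k=e^{o(k\ell)}$ choices of a net point and a set $E'$. Apply (10) with $j=k$, $x=k\ell$ and $|h|_1\le\sqrt k$. Passing from the net to the sphere costs a factor two. Uniformly over the search, the noise is $\lesssim\sigma k+k^{3/2}\sigma^2/\kappa$, and so

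$$\sum_{E'}\langle h,Y'_{uv}\rangle=\langle h,p\rangle\sum_{E'}K_{uv}+o(k\kappa|p|_2).$$

Let $t$ be the mass of the $k$ largest entries of $p$. The squares of the other entries sum to at most $t(1-t)/k\le|p|_2^2/4$. Some $k$-sparse unit vector therefore has $\langle h,p\rangle\ge(\sqrt3/2)|p|_2$. Compare the maximizer with this vector and $k$ true edges. Since $\sum_{E'}K_{uv}\le2k\kappa$, we get $\langle\hat h,p\rangle\ge0.4|p|_2$. On the second half, (10) with $j=1$ and $x=\ell$ gives

$$\langle\hat h,Y''_{uv}\rangle=K_{uv}\langle\hat h,p\rangle+o(\kappa|p|_2),$$

which proves exact recovery.

To estimate $g$, let $\bar Y$ and $\bar K\ge k\kappa$ be the sums of $Y_{uv}$ and $K_{uv}$ over the first $k$ recovered edges in a fixed order. W.o.p. this is a deterministic set of true edges. By (10), each coordinate of the summed noise is $o(\kappa)$. Together with (9) and the bound on $|p|_2$, this shows that $\bar Y-\bar Kp$ has $\ell_1$ norm $o(\bar K)$ on every set of $k$ coordinates. The $k$ largest coordinates of $\bar Y$ therefore carry $1-o(1)$ of the mass of $p$. Keeping their positive parts and normalizing gives the estimate. □

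By (7), the last conditions of Theorem 3 hold with probability tending to one for the instances of Sect. 3.3. The proof also shows that, on these instances, each half of the problem is easy given the other. If $g$ is known, the choice $\hat h=p/|p|_2$ recovers the network in polynomial time under the condition in (c). If the network is known, the last paragraph estimates $g$ in polynomial time under the same condition.

## 4 Examples

### 4.1 Varying the spread of the triggering density

Take $L=U$, $a=1$, $\kappa=U^{-1/2}$ and $k=\lfloor U^\gamma\rfloor$, with $0<\gamma<1$. For $n\ge U^\gamma$, condition (6) holds when $b$ is the least even integer above $2k^2\log U/U$. Up to logarithmic factors, the thresholds are

$$n_{\rm stat}=U^\gamma,\qquad n_{\rm comp}=U^{\min(1,2\gamma)}.$$

As $\gamma$ decreases from $1$ to $1/2$, the data become more informative, but the polynomial-time threshold does not move. Fast methods begin to benefit only when $\gamma<1/2$.

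### 4.2 A uniformly random undirected network

Take $L=U^2$, $a=1$, $\kappa=1/U$, $k=\lfloor U/\log U\rfloor$ and $n=U^{3/2}$. The complete graph satisfies (6), so the network may be uniform among all graphs with $k$ edges. With probability tending to one, the joint search recovers every edge and estimates $g$ with error $o(1)$.

Under the planted clique hypothesis, every polynomial-time method has expected AUC at most $1/2+U^{-1/4+o(1)}$. Its expected $L^1$ error for $g$ tends to the largest possible value, $2$.

## 5 Conclusions

Within our assumptions, and under the planted clique hypothesis, estimating the network before the triggering density loses only logarithmic factors against the best fast method when $k\ge\sqrt L$. The loss against unrestricted computation can be as large as $\sqrt L$. The lower bound covers cumulant matching, EM with polynomially many iterations, and all other polynomial-time procedures. The matching upper bound is for the covariance rule of Sect. 3.4. We have not analyzed the non-convex third-cumulant fit of Yuan et al. (2021).

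Equal known rates and a periodic boundary simplify the upper bounds, and we have not optimized the logarithmic factors. Weak edges are intrinsic to the range considered, since $n\ge1$ and $n_{\rm comp}\le\kappa^{-2}$. Our thresholds do not cover dense networks, where pooling many edges may help to locate $g$. Theorem 1 still applies to such networks under Assumption 1, so lower bounds for them can be sought in the Gaussian model.

## Appendix 1: Proof of Lemma 2

### Cluster representation

The started process is the superposition of a Poisson process $\Pi$ of finite clusters $\chi$ (Hawkes and Oakes 1974). Let $\nu$ be its intensity. For a function $f$ of node and position, put $f(\chi)=\sum_{x\in\chi}f(x)$. Since the mean rate is $\Lambda$,

$$\int f(\chi)\,\nu(d\chi)=\Lambda\sum_u\int_{\mathcal D_0}f(u,z)\,dz. \tag{11}$$

Each event has a Poisson number of children, with mean at most $\rho$. Thus

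$$\mathbb P(|\chi|>j)\le\mathbb P\{\mathrm{Poisson}(\rho j)\ge j\}\le e^{-(\rho-1-\log\rho)j}. \tag{12}$$

The mass of $\nu$ is polynomially bounded, and so is each fixed moment of the total number of events.

For (i), use the same immigrants and descendants after time $t_0+H$. In either process, an immigrant before $t_0+H-jH$ can affect the observed region only if its cluster has more than $\ell+j$ points. Summing (12) over $j\ge0$ shows that the expected number of such immigrants is negligible.

For the other parts, delete all clusters with more than $\ell$ points, from both $\Pi$ and $\nu$. W.o.p. none is present, and $\int_{|\chi|>\ell}|\chi|^2d\nu$ is negligible. The deletion therefore changes the statistics below, w.o.p., and their means by negligible multiples of the asserted bounds. For $f\ge0$, (11) remains an upper bound.

We use two published inequalities. They are stated in the sources for independent sums, and pass to compensated Poisson integrals by binomial approximation.

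- *Rosenthal's inequality* (Johnson et al. 1985):

$$\Big\|\int F\,d(\Pi-\nu)\Big\|_{L^\ell(\mathbb P)}\le C\ell\big(\|F\|_{L^2(\nu)}+\|F\|_{L^\ell(\nu)}\big). \tag{13}$$

- *Intrinsic matrix Bernstein inequality* (Tropp 2015, Theorem 7.3.1). Suppose that $\|F\|\le R$, that $\int F^*F\,d\nu$ and $\int FF^*d\nu$ have norm at most $\beta$, and that their trace is at most $d\beta$, with $d\ge1$. Then, for $x\ge1$,

$$\mathbb P\Big\{\Big\|\int F\,d(\Pi-\nu)\Big\|>C(\sqrt{\beta x}+Rx)\Big\}\le Cde^{-x}. \tag{14}$$

The bound (14) does not involve the ambient dimension, so it extends by finite-dimensional projection to operators into a Hilbert space. By Markov's inequality, any random variable is w.o.p. at most $e$ times its $L^\ell$ norm in absolute value.

### Pointwise bounds

We have $|f(\chi)|\le\ell\|f\|_\infty$ and $f(\chi)^2\le\ell\sum_{x\in\chi}f(x)^2$. The $\ell$th root of the mass of $\nu$ is bounded. Hence (11) and (13) give

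$$\Big\|\int f(\chi)\,d(\Pi-\nu)\Big\|_{L^\ell(\mathbb P)}\lesssim\sqrt\Lambda\,\|f\|_2+\|f\|_\infty. \tag{15}$$

For $\phi_{um}(z)$, the right side is at most $\sqrt a+1$. For $w_v(z)$, we have $\|f\|_\infty\le2$ and $\Lambda\|f\|_2^2\le\sum_{u,m}\theta_{uvm}^2/a\le2$. This proves the first two bounds in (ii), and the third when $a\ge1$. When $a<1$, another application of (15) gives, w.o.p.,

$$|\phi_{P_v}|_2^2\lesssim|\phi_{P_v}|_1\le\Big|\sum_{u\in P_v}\tilde N_u(z-W)\Big|+2bLa\lesssim1+bLa.$$

For the started process, the expected number of irregular events is $\sum_v\int\mathbb E[\lambda_v1\{z\text{ irregular}\}]\,dz$. The ratio $\lambda_v/\Lambda$ is at most one plus twice the total count. By Cauchy–Schwarz, this expectation is negligible, which proves (ii).

### The Gram matrix

For $x=(u,z')$ with $u\in P_v$, define an operator $F_x$ into $L^2(\mathcal D_0)$ by

$$(F_xh)(z)=\sum_mh_{um}1_{W_m}(z-z').$$

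Put $F_x=0$ for other nodes. The matrix in (iii) is $\Phi^*\Phi$, where $\Phi=\int F_x\,\tilde N(dx)$.

The cells are disjoint, so $F_x^*F_x$ is at most $\Delta$ times the projection onto the coordinates of $u$. Hence $\Lambda\int F_x^*F_x\,dx\preceq a|\mathcal D_0|I$. For $f\in L^2(\mathcal D_0)$, Young's inequality gives

$$\Lambda\int|F_x^*f|_2^2\,dx=\Lambda\sum_{u\in P_v}\sum_m\int_{\mathcal D_0}\Big(\int_{z'+W_m}f\Big)^2dz'\le ab|W|\,\|f\|_2^2.$$

The sum $F_\chi=\sum_{x\in\chi}F_x$ satisfies $F_\chi^*F_\chi\preceq\ell\sum_{x\in\chi}F_x^*F_x$, and likewise with the factors reversed. Apply (14) with $R=\ell\sqrt\Delta$, $\beta=\ell a(|\mathcal D_0|+b|W|)$, $d=bL$ and deviation parameter $\ell$. This proves (iii).

### Quadratic statistics

Let $\bar\psi(\chi,\chi')$ be the sum of $\psi$ over the points of node $u$ in $\chi$ and of node $u'$ in $\chi'$. Then

$$Q=Q_0+\int\bar\psi(\chi,\chi)\,d\Pi,$$

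where $Q_0$ is the double integral of $\bar\psi$ against $\Pi-\nu$ with the diagonal omitted. It has mean zero. The clusters that contain a point of node $u$ have $\nu$-measure at most $\Lambda|\mathcal D_0|\lesssim\Lambda V$. By (13), the centered diagonal term has $L^\ell$ norm $\lesssim\sqrt{\Lambda V}\,\psi_\infty$.

Split $\Pi$ by fair coins into independent processes $\Pi'$ and $\Pi''$. Expanding the products shows that

$$Q_0=4\,\mathbb E\Big[\int F\,d(\Pi'-\nu/2)\ \Big|\ \Pi\Big],\qquad F(\chi)=\int\bar\psi(\chi,\cdot)\,d(\Pi''-\nu/2).$$

By (15), $\|F(\chi)\|_{L^\ell(\mathbb P)}\lesssim\sqrt\Lambda\,\psi_2+\psi_\infty$. Also $F(\chi)=0$ unless $\chi$ contains a point of node $u$. Apply Jensen's inequality, then (13) conditionally on $\Pi''$, and then Minkowski's integral inequality. This gives

$$\|Q_0\|_{L^\ell(\mathbb P)}\lesssim\big\{(\Lambda V)^{1/2}+(\Lambda V)^{1/\ell}\big\}(\sqrt\Lambda\,\psi_2+\psi_\infty),$$

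and (iv) follows. □

## Appendix 2: Proof of Lemma 3

Use Lemma 2 with $P_v=\{v\}$. Let $\mathcal M_v=N_v-\lambda_v\,dz$, and define

$$Z_{uvm}=\frac1{\Lambda V}\int_{\mathcal D}1\{z\text{ regular}\}\,\phi_{um}\,d\mathcal M_v,\qquad I_{uvm}=\frac1{\Lambda V}\int_{\mathcal D}\phi_{um}(\lambda_v-\Lambda)\,dz.$$

By Lemma 2(ii) and Cauchy–Schwarz, $Y-Z-I$ has negligible absolute mean, and so is negligible w.o.p. Put $D_{uv}=\mathbb EI_{uv}-K_{uv}p$. Let $D'_{uv}$ be $I_{uv}-\mathbb EI_{uv}$ plus this negligible remainder.

### Indirect excitation

Define $(\mathcal Kf)(u,z')=\sum_vK_{uv}\int_{\mathcal D_0}g(z-z')f(v,z)\,dz$. By (3), $\tilde N(f)=\mathcal M(f)+\tilde N(\mathcal Kf)$. The operator $\mathcal K$ is a contraction in the supremum norm. Iteration and the martingale isometry therefore give

$$\mathbb E[\tilde N(f)\tilde N(f')]=\Lambda\sum_{i,j\ge0}\langle\mathcal K^if,\mathcal K^jf'\rangle.$$

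Apply this to $\phi_{um}(z)$ and $\lambda_v(z)-\Lambda$. The term $i=j=0$ contributes exactly $K_{uv}p_m$ to $\mathbb EI_{uvm}$. Writing $\check g(z)=g(-z)$, we obtain

$$0\le D_{uvm}\le\sum_{i+j\ge1}\big((K^i)^{\mathsf T}K^{j+1}\big)_{uv}\int_{W_m}\check g^{*i}*g^{*(j+1)}.$$

The matrix entry is at most $2\kappa(2\kappa\log U)^{i+j}$. By Young's inequality, and Hölder's inequality on each cell, the vector of cell integrals has $\ell_r$ norm at most $|p|_r$. Summing the series gives the first bound in (9).

### Fluctuation of the drift

We have

$$I_{uvm}=\frac1{\Lambda V}\sum_{u'}K_{u'v}\iint\psi\,d\tilde N_u\,d\tilde N_{u'},\qquad \psi(z',z'')=\int_{\mathcal D}1_{W_m}(z-z')g(z-z'')\,dz.$$

In Lemma 2(iv) we may take $\psi_\infty=|p|_2$ and $\psi_2=\Delta\|g\|_2=\sqrt\Delta\,|p|_2$. The fluctuation of $I_{uvm}$ is thus $\lesssim\kappa|p|_2(\sqrt a+1)/\sqrt{anL}$.

For the sum over $m$, replace $W_m$ by $W$. Now $\psi_\infty=1$, and $\psi_2=\sqrt{|W|}$ by Young's inequality. The fluctuation is $\lesssim\kappa(\sqrt{aL}+1)/\sqrt{anL}$. Assumption 2 gives the remaining bounds in (9).

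### The martingale term

Include in $\mathcal G$ the bounds of Lemma 2(iii), whose right sides are now at most $3aV$. Since $a\ge\kappa$, the martingale in (10) has jumps

$$\lesssim|h|_1(1+\sqrt a)/(\Lambda V)\le2|h|_1\sigma^2/\kappa.$$

At regular points $\lambda_v\le A\Lambda$, and each target occurs at most $\log U$ times in $E'$. On $\mathcal G$, the predictable variation is therefore

$$\lesssim\frac{\Lambda}{(\Lambda V)^2}\sum_{(u,v)\in E'}\int_{\mathcal D}\langle h,\phi_{\{u\}}\rangle^2dz\lesssim j\sigma^2|h|_2^2.$$

For a martingale that starts at zero and has jumps bounded by $R$, the probability that it exceeds $2\sqrt{\beta x}+4Rx$ in absolute value while its predictable variation is at most $\beta$ is at most $2e^{-x}$ (van de Geer 1995). This proves (10).

Restricting the integrals to half of $[0,T]$ changes only constants. A vector determined by the first half is predictable on the second, so the same argument applies conditionally on the first half. □
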